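# Decentralized Federated Learning with a Byzantine Majority: List Agreement without Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning algorithms replace a trusted server by Byzantine agreement, which is impossible without signatures once a third of the agents are faulty. We show that this barrier disappears if agents may keep a short list of candidates. For **every** Byzantine fraction $\alpha<1$, we give a deterministic protocol, without cryptography or setup, that simulates any deterministic server. Each agent follows at most $\ell$ executions. One of them is shared by all honest agents and respects the messages of all but $\bar\epsilon K$ of them, where $K$ is the number of agents. The overhead $\ell$ is polynomial in $1/(1-\alpha)$ and $1/\bar\epsilon$, and independent of $K$ and of the length of the computation. We prove that both relaxations are necessary. Lists of size $1/(1-\alpha)$ cannot be avoided. For $\bar\epsilon=0$ and $\alpha>1/2$, even one agreement needs lists of size $\Omega(\log K)$, while size $2^{O(\sqrt{\log K})}$ suffices. As an application, decentralized policy gradient finds an $\epsilon$-stationary policy with $\widetilde O(K^{-1}\epsilon^{-3}+\epsilon^{-2})$ trajectories per agent, for any constant fraction of honest agents.

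## 1 Introduction

Agents that learn the same task can save samples by pooling gradients, provided that they compute these gradients at a common parameter. A server supplies such a parameter, but must be trusted. Jordan, Grötschla, Fan and Wattenhofer [1] removed the server from Byzantine-tolerant federated policy gradient (PG) by running an agreement protocol in each iteration. In their analysis this lowers the tolerated fraction from $1/2$ to $1/4$ and, for constant $\alpha$, gives sample complexity $O(\epsilon^{-4})$. This raises the general question of what it costs to give up the server.

Better agreement protocols cannot go beyond $1/3$, where exact and approximate agreement both become impossible [2, 3]. However, the solution concept of [1] does not ask agents to agree. It asks each of them to find a good policy, and an agent can test a few candidate policies in its own environment. It is therefore enough that every agent follows *several* training runs, one of which is common to the honest agents.

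With $\lfloor\alpha K\rfloor+1$ runs this is easy: let that many agents each act as a server. But this multiplies the work by $\Theta(K)$ and cancels the gain from collaboration. Choosing a few servers at random fails too, since an adaptive adversary corrupts them. We show that a constant number of runs suffices, even when 99% of the agents are Byzantine.

**Our contributions** are the following.

- As a warm-up, we solve one-shot *list agreement* for every $\alpha<1$. Lists have constant size if $\bar\epsilon K$ honest inputs may be lost, and size $K^{o(1)}$ if none may be lost (Theorem 1).
- Our main result simulates a server for any number of steps with constant overhead in local work (Theorem 2). It yields decentralized PG with linear speed-up against a Byzantine majority (Corollary 1).
- The key tool is an election in which every candidate that an agent keeps either covers new agents or exposes $\Omega(K^2)$ new disputes. Each can happen only a constant number of times.
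- We prove lower bounds showing that the dependence on $1/(1-\alpha)$ is optimal up to the exponent, and that constant lists require $\bar\epsilon>0$ when $\alpha>1/2$ (Theorem 3).

Sections 2 and 3 cover earlier work and the model. Section 4 treats one-shot agreement, Section 5 the simulation, and Section 6 the lower bounds.

## 2 Background & Related work

**Byzantine agreement.** In *interactive consistency* [2], honest agents must output one common vector that contains all their inputs. Beyond $\alpha=1/3$, this is possible with signatures [4]. With private channels, it is possible if the adversary may force a joint abort [5]. Set agreement [6] and $k$-consistent broadcast [7] bound the number of different outputs, but do not provide a common vector of honest inputs. Gafni and Guerraoui [8] run several state machines, one of which makes progress, under crash faults. We know of no earlier signature-free protocol with sublinear lists against an adaptive Byzantine majority.

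We borrow rotating kings from [9], dispute bookkeeping from [10], and auditing by replay from [11]. Unlike in [10, 11], evidence here can be neither broadcast nor signed, so each agent has its own private set of disputes. Our lower bounds use the covering method of [3].

**Fault-tolerant learning.**

(a) *Centralized:* Returning a list is the standard response to a corrupt majority in statistics [12], and has been used in federated learning with a trusted server [13]. For our PG application, the server combines the multi-filter of [14], the dyadic analysis of online filtering in [15], and the recursive gradient estimator of [16]. As in [17], short steps keep importance weights bounded. We do not claim these ingredients as new.

(b) *Decentralized:* Averaging agreement was introduced in [18] and is the tool used in [1]. Recent multidimensional protocols reach $\alpha<1/3$ in every dimension [19], which is the limit for approximate agreement.

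## 3 Setup and Assumptions

### 3.1 Distributed Computing Setup

There are $K$ agents, which communicate in synchronous rounds over pairwise channels. A receiver knows who sent a message, but cannot prove this to others. Missing or malformed messages are replaced by defaults.

**Assumption 1 (Byzantine agents).** An adversary that sees all states and messages may corrupt agents at any time, at most $\alpha K$ in total, where $\alpha<1$. Corrupted agents behave arbitrarily. The set $\mathcal H$ of *honest* agents consists of those never corrupted.

This differs from [1], where $\alpha<1/4$ but the Byzantine set may be chosen afresh in every iteration. Our simulation does not cover such mobile faults.

Throughout, let
$$\beta=1-\alpha,\qquad h=\lceil\beta K\rceil,\qquad \rho=\frac{\beta^3}{1200},\qquad \ell_0=\Big\lceil\frac{9}{\rho\beta^2}\Big\rceil,\qquad \ell_1=\frac{\ell_0}{\rho\beta}.$$
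A *committee* is a set of $h$ agents. We assume $h\ge2$. Otherwise $K\le1/\beta$, and every agent can act as a server.

### 3.2 Reinforcement Learning Assumptions

These are needed only for Corollary 1. All agents sample trajectories from the same MDP, with horizon $H$ and bounded rewards. The policy $\pi_\theta$ has expected return $J(\theta)$.

**Assumption 2 (Policy class).** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a\mid s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le M$.

Then the REINFORCE estimator $g(\tau\mid\theta)$ is bounded and Lipschitz in $\theta$, and $J$ is bounded and $L$-smooth; see [1, Proposition 1]. We treat these bounds as constants.

## 4 One-shot list agreement

**Definition 1 (List agreement).** Each agent has an input and outputs a list of at most $\ell$ vectors of length $K$. A protocol achieves *$(\ell,\bar\epsilon)$-list agreement* if, in every execution, some vector $y$ lies in all honest lists and $y_j$ is the input of $j$ for all but $\bar\epsilon K$ honest agents $j$.

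Interactive consistency is the case $\ell=1$, $\bar\epsilon=0$.

### 4.1 Method

**Agreement inside a committee.** The subroutine $\mathbf{Agree}(C)$ runs a classical interactive consistency protocol (Fact 1) among the members of $C$. Each message from $i$ to $k$ is routed through every member of $C$, and $k$ uses the majority of the $h$ copies.

The committee may be mostly Byzantine, so the result is audited. Each member sends its *record*, consisting of its inputs and received messages, to all members. A record determines which messages its owner should have sent and what it should have output. A pair $\{i,k\}$ is *inconsistent* if the two records disagree about a message between $i$ and $k$.

An auditor $p\in C$ *disputes* all inconsistent pairs. It also disputes all pairs in $C$ that contain a member inconsistent with $p$. It adds these pairs to a set $D_p$, which is initially empty and never reset. The audit *passes* if it disputes fewer than $\rho h^2/8$ pairs. A member is *sound* in this audit if it lies in fewer than $h/4$ inconsistent pairs.

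**Lemma 1 (Audit).** Suppose all honest members of $C$ take part in one or more runs of $\mathbf{Agree}(C)$, and an honest member $p$ audits these runs together. Then no pair of honest agents is disputed. If the audit passes, then:

1. $p$ is sound, and fewer than $\rho h$ members are unsound;
2. in each run, the records of all sound members have the same output $Y$, and $Y[i]$ is the recorded input of $i$ for every sound $i$.

**Choosing committees.** Agent $p$ also holds a family $\mathcal L_p$ of *locked* committees. With $D_p[C]$ denoting the pairs of $D_p$ inside $C$, its *penalty* for $C$ is
$$\phi_p(C)=\frac{16\,|D_p[C]|}{\rho h^2}+\sum_{C'\in\mathcal L_p}\Big(\frac{2\,|C\cap C'|}{\beta h}\Big)^2 .$$
Agents take turns as king. From the states reported to it, king $j$ computes
$$\Phi(C)=\phi_j(C)+\frac1{\rho h}\sum_{p\in C}\phi_p(C).$$
It searches for a committee $C\ni j$ with $\Phi(C)<1$. The search must succeed whenever some such committee has $\Phi(C)\le1/2$. Appendix B shows how to do this in polynomial time.

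> **Algorithm 1: $\mathbf{Elect}(x_p)$ at agent $p$, with $x_p\neq\bot$**
>
> Set $\mathcal L_p=\emptyset$. For each king $j=1,\dots,K$, repeat $\ell_0+1$ times:
>
> 1. Report $(D_p,\mathcal L_p)$ to $j$. If the king finds a committee, it proposes it to the members.
> 2. If $p$ receives a committee $C\ni p$ with $\phi_p(C)<1$, it becomes *ready* for $C$ and invites all members of $C$.
> 3. Accept one invitation per sender. For each committee $C$ to which $p$ is invited, run $\mathbf{Agree}(C)$ in parallel and exchange records. The input is $x_p$ if $p$ is ready for $C$, and $\bot$ otherwise.
> 4. If ready for $C$, audit it, and let $Y$ be $p$'s own output. If at most $3\rho h$ entries of $Y$ are $\bot$, then *keep* $(C,Y)$. If in addition the audit passed, add $C$ to $\mathcal L_p$.
> 5. (King only.) For every member whose reported penalty was below 1 but whose recorded input is $\bot$, add all pairs of $C$ containing it to $D_j$.

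An agent may keep an output even when its audit fails. This matters because another agent's audit may have passed, and that agent then relies on the output being kept.

**Decoding.** The honest members of the elected committee may be a small minority. The next lemma recovers what they have in common without identifying them. For words $(x_i)_{i\in C}$ of length $K$ and a set $\mathcal G\subseteq C$, call a column *unanimous* if all words of $\mathcal G$ agree in it.

**Lemma 2 (Decoding).** Let $0<\gamma<1$. From the words alone one can choose:

(a) a list of $r=\lceil17\gamma^{-2}\rho^{-4}\rceil$ members, called *reporters*, such that for every $\mathcal G\subseteq C$ with $|\mathcal G|\ge\rho h$, some reporter's word agrees with $\mathcal G$ in all but $\gamma K$ unanimous columns;

(b) for fixed $\rho$, a list of $2^{O(\sqrt{\log K})}$ words, such that for every such $\mathcal G$, some word agrees with $\mathcal G$ in all unanimous columns.

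For fixed $\rho$ and $\gamma$, the choice in (a) takes polynomial time.

### 4.2 Analysis and List Size

**Theorem 1.** Under Assumption 1, there are deterministic protocols for

(a) $(\ell,\bar\epsilon)$-list agreement with $\ell=\operatorname{poly}(1/\beta,1/\bar\epsilon)$, for every $\bar\epsilon\in(0,1)$;

(b) $(\ell,0)$-list agreement with $\ell=2^{O(\sqrt{\log K})}$, for every fixed $\alpha<1$.

For fixed $\alpha$ and $\bar\epsilon$, both use $O(K^2)$ rounds and polynomial communication, and (a) uses polynomial computation.

The proofs of Theorem 1 and of Lemmas 1 and 2 are in Appendix B. Here we prove the step on which both of our upper bounds rest.

**Lemma 3 (Election).** In every call of $\mathbf{Elect}$, each honest agent keeps at most $\ell_0$ pairs. Moreover, there are a pair $(C,Y)$ and a set $\mathcal G\subseteq C\cap\mathcal H$ with $|\mathcal G|\ge2\rho h$ such that every $i\in\mathcal G$ keeps $(C,Y)$ and $Y[i]=x_i$.

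*Proof.* *Disputes are correct.* An honest auditor has invited all members, so Lemma 1 applies. Under an honest king, every honest member with penalty below 1 becomes ready, so line 5 blames only Byzantine agents. Hence for honest $p$, the set $D_p$ never contains a pair of honest agents.

*Few pairs are kept.* Suppose an honest $p$ is ready for $C$. Then $C$ meets each committee of $\mathcal L_p$ in fewer than $\beta h/2$ agents. If $p$ locks $m$ committees and agent $k$ lies in $d_k$ of them, Cauchy–Schwarz gives
$$m^2\beta h\le\frac{(mh)^2}{K}\le\sum_kd_k^2\le mh+\frac{m^2\beta h}{2}.$$
Thus $m\le2/\beta$.

Readiness also implies $|D_p[C]|<\rho h^2/16$. A failed audit therefore adds more than $\rho h^2/16$ new pairs to $D_p$. Since $|D_p|\le K^2/2$, an increase of this size occurs at most $8/(\rho\beta^2)$ times. Locks and such increases together number at most $\ell_0$, and each kept pair comes with one of them.

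*An honest king runs out of proposals.* Let an honest king $j$ propose $C$. Since $\Phi(C)<1$, the king is ready, and fewer than $\rho h$ members reported a penalty of at least 1. There are three cases.

- Its audit fails. Then $D_j$ gains more than $\rho h^2/16$ pairs.
- Its audit passes and $Y$ has at most $3\rho h$ entries $\bot$. Then it locks $C$.
- Its audit passes and $Y$ has more than $3\rho h$ entries $\bot$. By Lemma 1, more than $\rho h$ of these belong to sound members with reported penalty below 1. Line 5 then disputes at least $\rho h(h-1)/2\ge\rho h^2/4$ pairs, of which more than $\rho h^2/16$ are new.

So the king makes at most $\ell_0$ proposals, and in some attempt its search fails.

*A failed search implies success.* Consider that moment, and take a committee $C_0\subseteq\mathcal H$ containing $j$. Then $\Phi(C_0)>1/2$. Suppose every committee locked by an honest agent had fewer than $6\rho h$ honest members. Since $D_p[C_0]$ is empty, every $p\in C_0$ would have
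$$\phi_p(C_0)\le\frac2\beta\Big(\frac{12\rho}{\beta}\Big)^2=\frac{288\rho^2}{\beta^3}.$$
This gives $\Phi(C_0)\le576\rho/\beta^3<1/2$, a contradiction.

Hence some honest $p$ has locked a committee $C$ with at least $6\rho h$ honest members. Let $Y$ be its output. Let $\mathcal G$ consist of the honest members that are sound in $p$'s audit and have $Y[i]\neq\bot$. Then $|\mathcal G|\ge(6-1-3)\rho h$. Honest records are true, so by Lemma 1 each $i\in\mathcal G$ had input $Y[i]\ne\bot$ and output $Y$. Thus $i$ was ready, $Y[i]=x_i$, and $i$ kept $(C,Y)$. ∎

## 5 Decentralized simulation of a trusted server

### 5.1 Method

Workers can recompute the decisions of a deterministic server from the messages it has received. We therefore model the server as a public log.

**Definition 2 (Server algorithm).** In step $t=1,\dots,T$, each of $K$ workers reads the log $(m_1,\dots,m_{t-1})$, does local randomized work such as sampling, and posts a message of bounded length. The server appends the vector $m_t$ of all messages to the log. An *$\bar\alpha$-adversary* knows the environment and sees all states and pending messages. It may corrupt $\bar\alpha K$ workers in total and replace their messages.

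The server has no data or secret coins of its own. In the simulation, an agent holds several logs, with a copy of its worker attached to each. When a log is extended, the copy is cloned for each extension. A complete log is *faithful* to agent $j$ if, in every step, $j$ held its current prefix and the next entry for $j$ is the message of the attached copy.

Applying Theorem 1 in every step would produce $\ell^T$ logs. Instead, we elect committees once and let them serve for whole runs. The adversary can then spoil a run in two ways. It can break the committee, which creates many new disputes. It can also make Byzantine members misquote many senders, which separates them from the honest members. We repeat the run often enough to exhaust both options. Set
$$\gamma=\bar\epsilon/2,\qquad E=\big\lfloor4\rho^{-2}\beta^{-3}\big\rfloor+1,\qquad P=\big\lceil\gamma^{-1}\log_2(1/\rho)\big\rceil .$$

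> **Algorithm 2: $\mathbf{ListSim}$ at agent $p$**
>
> Repeat for $E$ *epochs*:
>
> 1. Run $\mathbf{Elect}(1)$ and announce the kept committees to all agents. Accept $\ell_0$ announcements per sender, and join every announced committee that contains $p$.
> 2. Repeat for $P$ *passes*. Start with the empty log and a fresh worker. For $t=1,\dots,T$:
>    - Run one worker step for each log held. Send the *bundle* of all (log, message) pairs to every agent.
>    - In each joined committee $C$, run $\mathbf{Agree}(C)$ on the row of $K$ received bundles. Its output is a $C\times[K]$ matrix.
>    - For each kept committee, report the output matrix to every agent.
>    - Replace the logs held by those decoded from the followed streams, as described below. If $t=T$, add them to the output.
> 3. Exchange the records of line 2 in all joined committees, and audit the kept ones.

A *stream* is a committee together with a sequence of matrices, one for each step so far in the epoch. Agent $p$ *follows* a stream if at least $\rho h$ agents have reported exactly this stream to $p$. So $p$ follows at most $\ell_0K/(\rho h)\le\ell_1$ streams, and it has followed all their prefixes.

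A stream is decoded as follows. At the start of a pass, let $x_{ij}$ be the sequence of all its $(i,j)$ entries so far. Apply Lemma 2(a) to the words $x_i=(x_{ij})_{j\in[K]}$. Each reporter $u$ defines one log for this pass, and a *panel* $\{i\in C:x_{ij}=x_{uj}\}$ for each sender $j$. In each step, take the bundle that a strict majority of the panel shows in column $j$. The next log entry for $j$ is the message that this bundle pairs with the current log. If there is no such bundle or message, the entry is $\bot$.

### 5.2 Analysis and Sample Complexity

**Theorem 2.** Let Assumption 1 hold, let $0<\bar\epsilon<\beta$, and put $\ell=EP\ell_1r=\operatorname{poly}(1/\beta,1/\bar\epsilon)$. For every server algorithm, $\mathbf{ListSim}$ has the following properties.

(a) Each honest agent runs each worker step at most $\ell$ times and outputs at most $\ell$ logs.

(b) In every execution, some log is output by all honest agents and is faithful to all but $\bar\epsilon K$ of them.

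(c) Suppose that, against every $(\alpha+\bar\epsilon)$-adversary, the server's log lies in a set $\mathcal S$ with probability at least $1-\delta$. Then with probability at least $1-\ell\delta$, all honest agents output a common log in $\mathcal S$.

For fixed $\alpha$ and $\bar\epsilon$, the protocol uses $O(K^2+KT)$ rounds. Its communication and additional computation are polynomial in $K$, $T$ and the message length.

**Corollary 1.** Let Assumptions 1 and 2 hold, with any fixed $\alpha<1$. There is a decentralized algorithm in which, with probability at least $1-\delta$, every honest agent outputs some $\theta$ with $\|\nabla J(\theta)\|\le\epsilon$. The number of trajectories per agent is
$$\widetilde O\Big(\frac1{K\epsilon^3}+\frac1{\epsilon^2}\Big),$$
where $\widetilde O$ hides factors polylogarithmic in $K$, $1/\epsilon$ and $1/\delta$.

For $K\le1/\epsilon$, this is a linear speed-up over the single-agent rate $O(\epsilon^{-3})$ of [16]. The agents sample in parallel, so the same bound holds for the total sampling time. Both proofs are in Appendix C.

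**Remark.** The constant overhead concerns local work, such as sampling. Each simulated step takes $O(K)$ rounds, whereas an iteration in [1] takes logarithmically many. Our constants and exponents are large, and we have not optimized them.

## 6 Lower bounds

List agreement is the case $T=1$ of server simulation, so the following bounds apply to both problems.

**Theorem 3.** Consider a deterministic protocol for $(\ell,\bar\epsilon)$-list agreement, with any number of rounds.

(a) Let $\beta=2/m$, where $m\ge3$ divides $K$, and let $\bar\epsilon<\beta/4$. If the input set is large enough, then $\ell\ge1/\beta$.

(b) Let $\alpha>1/2$ be fixed and $\bar\epsilon=0$. Then $\ell=\Omega(\log K)$, even for binary inputs.

*Proof.* Following [3], take a graph whose vertices are copies of agents, each with an input. Each vertex has at most one neighbor of every other identity. Run the protocol on this graph, with absent neighbors silent.

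Any clique of at least $\beta K$ vertices has the views of the honest agents in a real execution, because the adversary can simulate the rest of the graph. So the lists in such a clique share a vector as in Definition 1.

(a) Divide the agents into $m$ equal groups. Take a finite covering graph $\Gamma$ of the complete graph on the groups, with girth greater than $m$. Such a cover exists because free groups are residually finite. Replace each vertex $v$ by a clique of copies of its group, all with input $v$. Join the cliques completely along the edges of $\Gamma$.

Each edge of $\Gamma$ gives a clique of size $\beta K$. Color the edge by its common vector. For both endpoints $v$, this vector has entry $v$ on more than half of the group of $v$, since $\bar\epsilon K<K/(2m)$. A color class therefore touches at most one vertex per group. By the girth condition it is a forest, so it touches more vertices than it has edges.

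Each vertex sees at most $\ell$ colors. Summing over colors gives
$$\ell\,|V(\Gamma)|>|E(\Gamma)|=\tfrac{m-1}2\,|V(\Gamma)|.$$
Since $\ell$ is an integer, $\ell\ge m/2$.

(b) Let $D$ be the largest even integer with $2^D\le\sqrt K$, and let $k=\lceil(\beta/2+1/4)D\rceil$. For large $K$, we have $D/4<k<D/2$ and $D-2k=\Omega(D)$.

Reserve one *sender* for each partition $\{Z,\bar Z\}$ of $[D]$ into two halves. Split the other agents evenly into $D$ blocks. For large $K$, any $k$ blocks contain at least $\beta K$ agents.

Each block agent has one copy, and these copies are pairwise adjacent. Each sender has two copies, $Z$ and $\bar Z$, with inputs 0 and 1. Copy $Z$ is adjacent to the blocks indexed by $Z$, and to every other sender copy $Z'$ with $|Z\cap Z'|>D/4$. At most one of $Z',\bar Z'$ qualifies, so the graph is admissible.

For a $k$-subset $B\subseteq[D]$, the blocks in $B$ and the copies $Z\supseteq B$ form a clique. Let $y_B$ be its common vector. If $B$ and $B'$ are disjoint, some half $Z$ satisfies $B\subseteq Z$ and $B'\subseteq\bar Z$. Then $y_B$ and $y_{B'}$ differ at that sender.

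Thus $B\mapsto y_B$ properly colors the Kneser graph, and by Fact 3 it takes at least $D-2k+2$ values. Fix one agent in each block. Every value lies in the lists of at least $k$ of these $D$ agents. Hence $\ell\ge k(D-2k+2)/D=\Omega(\log K)$. ∎

## 7 Conclusion

When candidate solutions can be tested locally, a deterministic trusted server can be removed at any constant Byzantine fraction. The price is a constant factor in local work and an arbitrarily small increase in the fraction of faults. Three questions remain open. The optimal list size for $\bar\epsilon=0$ and $\alpha>1/2$ lies between $\Omega(\log K)$ and $2^{O(\sqrt{\log K})}$. The optimal exponent of $1/\beta$ is unknown. Finally, we do not know whether constant overhead is possible against a Byzantine majority that moves between iterations.

## References

1. P. Jordan, F. Grötschla, F. X. Fan, R. Wattenhofer. Decentralized federated policy gradient with Byzantine fault-tolerance and provably fast convergence. AAMAS 2024.
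2. M. Pease, R. Shostak, L. Lamport. Reaching agreement in the presence of faults. JACM, 1980.
3. M. Fischer, N. Lynch, M. Merritt. Easy impossibility proofs for distributed consensus problems. Distributed Computing, 1986.
4. D. Dolev, H. R. Strong. Authenticated algorithms for Byzantine agreement. SIAM J. Comput., 1983.
5. M. Fitzi, D. Gottesman, M. Hirt, T. Holenstein, A. Smith. Detectable Byzantine agreement secure against faulty majorities. PODC 2002.
6. S. Chaudhuri. More choices allow more faults. Information and Computation, 1993.
7. J. P. Bezerra, P. Kuznetsov, A. Koroleva. Relaxed reliable broadcast for decentralized trust. arXiv:2109.08611.
8. E. Gafni, R. Guerraoui. Generalized universality. CONCUR 2011.
9. P. Berman, J. Garay, K. Perry. Towards optimal distributed consensus. FOCS 1989.
10. Z. Beerliová-Trubíniová, M. Hirt. Efficient multi-party computation with dispute control. TCC 2006.
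11. A. Haeberlen, P. Kouznetsov, P. Druschel. PeerReview: practical accountability for distributed systems. SOSP 2007.
12. M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
13. LiD-FL: Towards list-decodable federated learning. arXiv:2408.04963.
14. I. Diakonikolas, D. Kane, D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. NeurIPS 2020.
15. D. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. arXiv:2310.15932.
16. P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR 2020.
17. J. Zhang, C. Ni, Z. Yu, C. Szepesvári, M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. NeurIPS 2021.
18. E. M. El-Mhamdi et al. Collaborative learning in the jungle. NeurIPS 2021.
19. T. Milentijević, S. Schmid. Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599.
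20. R. Turpin, B. Coan. Extending binary Byzantine agreement to multivalued Byzantine agreement. Inf. Process. Lett., 1984.
21. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. JCSS, 1999.
22. L. Lovász. Kneser's conjecture, chromatic number, and homotopy. J. Combin. Theory A, 1978.
23. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
24. S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. 2014.

# Appendix

## A Useful Facts

**Fact 1** [2, 9, 20]. Interactive consistency among $h$ agents, fewer than $h/3$ of them Byzantine, has a deterministic polynomial-time protocol with a fixed number $O(h)$ of rounds.

**Fact 2** [21]. Consider a polynomial of fixed degree in $K$ Boolean variables whose degree-$i$ coefficients are $O(K^{-i})$. It can be minimized up to any fixed additive error in deterministic polynomial time.

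**Fact 3** [22]. Let $2k\le D$. Any coloring of the $k$-subsets of $[D]$ in which disjoint sets get different colors uses at least $D-2k+2$ colors.

**Fact 4** [23]. Let $(S_n)$ be a martingale in a Hilbert space, starting at 0, with increments bounded in norm by constants $c_n$. If $\sum c_n^2\le v$, then $\Pr[\max_n\|S_n\|\ge x]\le2e^{-x^2/(2v)}$. Integrating gives $\mathbb E\exp(\max_n\|S_n\|^2/(4v))\le3$.

**Fact 5** [24, Lemmas 26.2 and 26.9]. Let $u_1,\dots,u_r$ be i.i.d., let $\varepsilon_l$ be independent random signs, and let $\psi$ be $c$-Lipschitz. For any finite class of real functions $f$,
$$\mathbb E\sup_f\Big(\mathbb E\,\psi(f(u_1))-\frac1r\sum_l\psi(f(u_l))\Big)\le\frac{2c}r\,\mathbb E\sup_f\sum_l\varepsilon_lf(u_l).$$

## B Proofs for Section 4

### B.1 Main Result

*Proof of Theorem 1.* Every agent sends its input to all agents. Agent $p$ calls $\mathbf{Elect}(x_p)$ on the row $x_p$ it received, and then sends its kept pairs to all agents. Each agent accepts $\ell_0$ pairs per sender and collects the pairs sent by at least $\rho h$ agents. There are at most $\ell_1$ of these.

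For each collected pair $(C,Y)$, the agent applies Lemma 2 to the words $Y[i]$, reading $\bot$ as a default word. For (a) it takes $\gamma=\bar\epsilon$ and outputs the reporters' words. For (b) it outputs the words of Lemma 2(b).

All honest agents collect the pair from Lemma 3 and decode it identically. Every honest column $j$ is unanimous for $\mathcal G$, and its value is the input of $j$. Lemma 2 now gives the common vector. There are $K(\ell_0+1)$ attempts of $O(K)$ rounds each, and an agent joins at most $K$ committees per attempt.

It remains to implement the king's search. Reports with more than $2/\beta$ locks count as malformed and are read as empty. In the indicator vector $z$ of $C$, the function $\Phi$ is then a nonnegative cubic polynomial satisfying the condition of Fact 2. Changing one coordinate changes $\Phi$ by $O(1/K)$.

For a large constant $W$, minimize $\Phi(z)+W(\sum_iz_i-h)^2/K^2$ up to error $0.1$. If some committee has $\Phi\le1/2$, the result has $\Phi\le0.6$ and size within $K/\sqrt W$ of $h$. Inserting the king and correcting the size changes $\Phi$ by $O(W^{-1/2}+1/K)$. This is below $0.4$ for large $W$ and $K$. For bounded $K$, use exhaustive search. ∎

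### B.2 Technical Lemmas

*Proof of Lemma 1.* The records of two honest members are true, hence consistent. In particular, a member inconsistent with $p$ is Byzantine. This proves the first claim.

Now suppose the audit passes. If $p$ were unsound, it would dispute at least $(h/4)(h-1)/2\ge h^2/16$ pairs, which is too many. The degrees in the graph of inconsistent pairs sum to less than $\rho h^2/4$. So fewer than $\rho h$ members are unsound.

Let $i$ and $k$ be sound. Fewer than $h/2$ relays are inconsistent with one of them. According to the records, a majority of the copies of each message from $i$ to $k$ therefore arrive unchanged. The sound records thus describe an execution of the protocol of Fact 1 in which only unsound members are Byzantine. These number fewer than $h/3$, so Fact 1 gives the second item. ∎

*Proof of Lemma 2.* A *literal* is a pair $(j,a)$, and member $i$ satisfies it if $x_{ij}=a$. A literal is *heavy* if at least $\rho h$ members satisfy it. There are at most $K/\rho$ heavy literals.

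Fix $\eta<1/2$. A *core* is a set $R\subseteq C$ of size at least $\rho h$ that is defined by a conjunction of at most $\eta^{-1}\ln(1/\rho)$ heavy literals. The number of cores is at most
$$N=(1+K/\rho)^{\eta^{-1}\ln(1/\rho)}.$$
Let $\Lambda(R)$ be the set of heavy literals violated by at most an $\eta$-fraction of $R$. It contains at most one literal per column.

For every $\mathcal G$ with $|\mathcal G|\ge\rho h$, there is a core $R$ such that $\Lambda(R)$ contains all literals satisfied throughout $\mathcal G$. To see this, note that these literals are heavy, and start from $R=C$. While one of them is violated by more than an $\eta$-fraction of $R$, delete its violators. Each deletion multiplies $|R|$ by less than $1-\eta$ and preserves $\mathcal G\subseteq R$. So there are at most $\eta^{-1}\ln(1/\rho)$ deletions. It is therefore enough to serve all the sets $\Lambda(R)$.

(a) Take $\eta=\gamma/2$. Let $f_R(i)$ count the literals of $\Lambda(R)$ that $i$ violates, and put $\psi(y)=\max\{0,1-y/(\gamma K)\}$. The mean of $f_R$ over $R$ is at most $\gamma K/2$. So the mean of $\psi\circ f_R$ over $C$ is at least $\rho/2$.

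Draw $u_1,\dots,u_r$ uniformly from $C$. Bounding each heavy literal separately,
$$\mathbb E\sup_R\sum_l\varepsilon_lf_R(u_l)\le\sum_{(j,a)\text{ heavy}}\mathbb E\Big|\sum_l\varepsilon_l\mathbf 1[x_{u_lj}\ne a]\Big|\le\frac{K\sqrt r}{\rho}.$$
By Fact 5, for some sample all empirical means of $\psi\circ f_R$ are at least $\rho/2-2/(\gamma\rho\sqrt r)>0$. For this sample, every core has a reporter with $f_R(u_l)<\gamma K$. There are polynomially many cores and $r$-tuples, so such a tuple can be found by enumeration.

(b) Take $k=\lceil\sqrt{\log_2K}\rceil$ and $\eta=\frac14(2K)^{-2/k}$. Draw $k$ members independently and form their columnwise plurality word. Fix a core $R$. With probability at least $\rho^k$, all $k$ members lie in $R$. Given this, a fixed literal of $\Lambda(R)$ is violated by at least $k/2$ of them with probability at most $2^k\eta^{k/2}=1/(2K)$.

So the word satisfies all of $\Lambda(R)$ with probability at least $\rho^k/2$. By a union bound, some list of $\lfloor2\rho^{-k}\ln N\rfloor+1=2^{O(\sqrt{\log K})}$ words serves every core. ∎

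## C Proofs for Section 5

### C.1 Main Result

*Proof of Theorem 2.* (a) An agent holds at most $\ell_1r$ logs in each of the $EP$ passes. Each log extends one held in the previous step, because prefixes of followed streams were followed.

(b) The audits in line 3 satisfy the hypothesis of Lemma 1, since an honest auditor has announced its committees. So they too never dispute an honest pair.

In each epoch, Lemma 3 gives a committee $C$ kept by a set $\mathcal G$ of at least $2\rho h$ honest members. Call the epoch *broken* if the audit of $C$ in line 3 fails at every $p\in\mathcal G$. Each such $p$ was ready for $C$ earlier in the epoch, so it has gained more than $\rho h^2/16$ disputes. Hence $\sum_{p\in\mathcal H}|D_p|$ grows by at least $\rho^2\beta^3K^3/8$ in a broken epoch. This sum never exceeds $K^3/2$, so some epoch is not broken.

Fix such an epoch and a passing audit. Let $\mathcal G'$ be the set of members of $\mathcal G$ that are sound in it, so $|\mathcal G'|\ge\rho h$. By Lemma 1, all members of $\mathcal G'$ report the same stream. Every honest agent therefore follows this stream throughout the epoch and holds all its logs. Also by Lemma 1, entry $(i,j)$ of each matrix is the true bundle of $j$ whenever $i\in\mathcal G'$ and $j\in\mathcal H$.

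For honest $j$, let $W_j$ be the set of members whose entries in column $j$ have all been correct before the current pass. Then $\mathcal G'\subseteq W_j$. Call the pass *bad for $j$* if in some step at most half of $W_j$ shows the true bundle. A bad pass at least halves $W_j$, so at most $\log_2(1/\rho)$ passes are bad for $j$. By averaging, some pass is bad for at most $\gamma K$ honest senders.

At the start of this pass, all honest columns are unanimous for $\mathcal G'$. By Lemma 2(a), some reporter has panel $W_j$ for all but $\gamma K$ honest $j$. So for all but $2\gamma K=\bar\epsilon K$ honest senders, this reporter's panel returns the true bundle in every step. That bundle contains the sender's message for the reporter's current log. The log is thus faithful to all these senders.

(c) An *index* consists of an epoch, an agent $q$, a position among the at most $\ell_0$ committees kept by $q$, a pass, and a reporter number. It names the log decoded from $q$'s own stream, if that stream exists. There are $EK\ell_0Pr$ indices.

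For a fixed index, define an adversary against the server algorithm. It simulates the whole execution of $\mathbf{ListSim}$ internally, but uses the real workers as the copies attached to the named log. This is possible because the first $t-1$ entries of that log are fixed before step $t$. Whenever the log ceases to be faithful to an agent, or the agent is corrupted, the adversary corrupts the corresponding worker. For corrupted workers it posts the entries of the named log. It stops interfering if the log becomes undefined or its budget of $(\alpha+\bar\epsilon)K$ would be exceeded.

If the named log is faithful to all but $\bar\epsilon K$ honest agents, it equals the server's log. So the probability that it is this faithful and lies outside $\mathcal S$ is at most $\delta$. The log from (b) is named by at least $\rho h$ indices. By Markov's inequality, it lies outside $\mathcal S$ with probability at most $EK\ell_0Pr\,\delta/(\rho h)\le\ell\delta$.

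Finally, an election takes $O(K^2)$ rounds and a step takes $O(K)$ rounds. An agent joins at most $K\ell_0$ committees per epoch, and bundles contain only logs and messages. So all sizes and computations are polynomial. ∎

*Proof of Corollary 1.* Put $\bar\epsilon=b=\beta/2$. We give a server algorithm that works when at least $bK$ workers are never corrupted, and then apply Theorem 2.

The server maintains the *threads* of Lemma 4 below. Each thread has its own iterates, and workers clone their state when a thread splits. In each thread,
$$\theta_{t+1}=\theta_t+\eta\,\hat v_t/\|\hat v_t\|,$$
with no move if $\hat v_t=0$. Here $\hat v_t$ is the filtered mean of the workers' reports, $\eta=\Theta(\epsilon)$ and $T=\Theta(\epsilon^{-2})$.

Divide time into periods of $q=\lceil1/\epsilon\rceil$ steps. At the start of a period, worker $k$ sets its report $v_t^{(k)}$ to the mean of $qB$ fresh gradient estimates. In every other step, it adds to its report the mean of $B$ fresh samples of
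$$g(\tau\mid\theta_t)-\omega(\tau)\,g(\tau\mid\theta_{t-1}),\qquad \omega(\tau)=\frac{p(\tau\mid\theta_{t-1})}{p(\tau\mid\theta_t)},\quad\tau\sim p(\cdot\mid\theta_t).$$
Each sample has mean $\nabla J(\theta_t)-\nabla J(\theta_{t-1})$. Its norm is $O(\eta)$, because $|\log\omega|\le HG\eta$.

Fix a thread by its sequence of choices at splits. Let $\Xi$ be the matrix whose $k$-th row concatenates the errors $v_t^{(k)}-\nabla J(\theta_t)$. For corrupted workers, use the reports they would have computed honestly. Let $u\in\mathbb R^K$ be a unit vector. Within a period, the $u$-weighted sum of the errors is a martingale in the individual trajectories. Its squared increment bounds sum to
$$v=O\Big(\frac1{qB}+\frac{q\eta^2}{B}\Big)=O(\epsilon/B).$$
Applying Fact 4 conditionally in each period gives $\mathbb E\exp(\|u^\top\Xi\|^2/(4qv))\le3^{\lceil T/q\rceil}$. Take a union bound over a $\frac12$-net of at most $5^K$ unit vectors and over the $O(1)$ threads. With probability at least $1-\delta/(2\ell)$, every thread satisfies
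$$\|\Xi\|_{\rm op}^2\le\Psi,\qquad\text{where }\Psi=\widetilde O\big((K+1/\epsilon)/B\big).$$

By Lemma 4, in some thread the average of $\|\hat v_t-\nabla J(\theta_t)\|^2$ is then $\widetilde O(\Psi/(KT))$. This is at most $(\epsilon/32)^2$ for a suitable $B=\widetilde O(1+1/(K\epsilon))$. Smoothness gives
$$J(\theta_{t+1})\ge J(\theta_t)+\eta\|\nabla J(\theta_t)\|-2\eta\|\hat v_t-\nabla J(\theta_t)\|-L\eta^2/2 .$$
Sum over $t$ and use that $J$ is bounded. With suitable constants in $\eta$ and $T$, the average of $\|\nabla J(\theta_t)\|$ is at most $\epsilon/8$. So at least half of the iterates of this thread have gradient norm at most $\epsilon/4$.

By Theorem 2(c), with probability at least $1-\delta/2$ every honest agent outputs a log containing such a thread. Each agent draws $O(\log(K/\delta))$ random iterates from each of its $O(1)$ threads. It estimates each of their gradients to accuracy $\epsilon/4$ from $\widetilde O(\epsilon^{-2})$ of its own trajectories, using Fact 4. It outputs the iterate with the smallest estimated norm. With probability at least $1-\delta/2$, all these outputs have gradient norm at most $3\epsilon/4$. The total cost per agent is $O((T+q)B)+\widetilde O(\epsilon^{-2})$. ∎

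### C.2 Technical Lemma

The following filter combines the ideas of [14] and [15].

**Lemma 4.** Fix $b\in(0,1]$. For every $\Psi>0$ there is a deterministic online rule that maintains at most $2^{\lceil8/b\rceil}$ threads and has the following property. Suppose that, in every thread, the error matrix of a fixed set $\mathcal H'$ of at least $bK$ workers has squared operator norm at most $\Psi$. Then some thread runs for all $T$ steps and satisfies
$$\sum_t\|\hat v_t-\nabla J(\theta_t)\|^2=O\big(\Psi\,K^{-1}\log(2K)\log^2(2T)\big).$$

*Proof.* A thread has an active set $A$, initially $[K]$, and is dropped if $|A|<bK/2$. Put
$$n=\lceil bK/8\rceil,\qquad\lambda^2=\frac{32\Psi}{b^2K},\qquad\Psi'=2\Psi+18K\lambda^2.$$
In step $t$, let $X_k$ concatenate the reports of worker $k$ so far. Let $w$ be a unit direction of largest variance of $(X_k)_{k\in A}$, and put $z_k=\langle w,X_k\rangle$. Let $z_-$ and $z_+$ be the $n$-th smallest and $n$-th largest values in $A$. Apply the following rules, recomputing these quantities each time, until neither applies.

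- *Split.* If $z_+-z_->2\lambda$, create two threads. One deletes the $n$ smallest values from $A$, and the other deletes the $n$ largest.
- *Trim.* Otherwise, sort the distances $|z_k-z_-|$ as $d_1\ge d_2\ge\cdots$. If $i\,d_i^2>4\Psi'/b$ for some $i$, delete the $i$ farthest workers.

Let $A_t$ be the resulting set, and let $\hat v_t$ be the mean of its current reports. A thread splits at most $8/b$ times.

*Some thread keeps $bK/2$ workers of $\mathcal H'$.* We argue by induction over the deletions. Let $\mu$ be the projection of the concatenated true gradients onto $w$. Then $\sum_{k\in\mathcal H'}(z_k-\mu)^2\le\Psi$. So at most $b^2K/32$ workers of $\mathcal H'$ are farther than $\lambda$ from $\mu$. At a split, one branch deletes only values that far from $\mu$. Following these branches, all splits together delete at most $bK/4$ workers of $\mathcal H'$.

At a trim, more than $bK/4$ workers of $\mathcal H'$ lie in $[z_-,z_+]$, and one of them is within $\lambda$ of $\mu$. Thus $|z_--\mu|\le3\lambda$, and $\sum_{k\in\mathcal H'}(z_k-z_-)^2\le\Psi'$. Among the $i$ deleted workers, at most $\Psi'/d_i^2<bi/4$ lie in $\mathcal H'$. All trims together therefore delete at most $bK/4$ of them. This completes the induction.

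*This thread is accurate.* When no rule applies, $\sum_id_i^2\le(4\Psi'/b)(1+\ln K)$. So the centered matrix of $(X_k)_{k\in A_t}$ has squared operator norm $O(\Psi\log(2K))$. Comparing with its at least $bK/2$ rows in $\mathcal H'$ shows that the mean row has squared error $O(\Psi\log(2K)/K)$. Hence the error matrix restricted to rows $A_t$ and steps $1,\dots,t$ has squared norm at most some $\Psi''=O(\Psi\log(2K))$, for every $t$.

Let $\widetilde\Xi$ be the error matrix of the actual reports, with block $(k,t)$ set to zero when $k\notin A_t$. Row $k$ is supported on an initial interval of steps. Split this interval into dyadic intervals according to the binary expansion of its length. For each fixed dyadic length, the pieces form a block-diagonal matrix. The block for an interval $I$ uses only rows in $A_{\max I}$, so its norm is at most $\sqrt{\Psi''}$. It follows that $\|\widetilde\Xi\|_{\rm op}\le(1+\log_2T)\sqrt{\Psi''}$, and
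$$\sum_t\|\hat v_t-\nabla J(\theta_t)\|^2\le\frac{\|\mathbf 1^\top\widetilde\Xi\|^2}{(bK/2)^2}\le\frac{4\Psi''(1+\log_2T)^2}{b^2K}.\qquad∎$$
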